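# When the maximum-likelihood certificate signals an error

Claude

*Autonomous unpublished manuscript*

**Abstract**—The approximate maximum-likelihood certificate (AMLC) accepts a decoded codeword whose cost is within $\delta$ of the linear programming (LP) optimum. The known bound on the error probability of accepted frames needs a simulated estimate of the acceptance probability. We determine how far this step can be removed on discrete symmetric channels. For the LP decoder, and for any decoder that finds a certified codeword whenever one exists, the conditional error probability is at most $e^{\delta/2}$ times the union-Bhattacharyya bound, however rare acceptance is. For good erasure codes this guarantee reaches the cutoff rate, and no larger multiple of that rate works on all channels. For every $\nu>0$ we construct a channel, and LDPC codes of at most $1+\nu$ times its cutoff rate, on which belief propagation has vanishing frame error rate. Yet, given the rare event that its output is certified, the output is *wrong* with probability tending to one, even for $\delta=0$.

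## I. Introduction

The LP decoder of Feldman, Wainwright and Karger [1] can prove that a codeword is the maximum-likelihood (ML) decision. Goldenberg and Burshtein [2] turned this into an error detection test for belief propagation (BP), the AMLC. They bound the error probability of an accepted frame by a ratio. The numerator is an ML error probability with slack $\delta$, which they treat by the DS2 bound. The denominator is the acceptance probability. It is estimated by simulation, so the result holds only with a confidence level.

One might expect the denominator to be an artifact of the proof. A certified word is an ML word, and the frames that can be certified seem to be the easy ones. Recent experiments indeed find certified frames to be much more reliable than average [3].

We show that this expectation is justified up to the cutoff rate and can fail immediately above it. For the LP and ML decoders, the union-Bhattacharyya bound holds with no denominator. On the other hand, above an explicit rate $R^*$, almost all certified words are wrong for every code and decoder that come close enough to capacity on the erasure channel. The rate $R^*$ can lie below the capacity of the channel in use, and arbitrarily close in ratio to its cutoff rate. It is the exact threshold for ML decoding of codes with a near-binomial spectrum, such as regular LDPC codes of large degree.

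To our knowledge, the ratio in [2] is the best previous bound on this conditional probability. Forney [4] and Hof, Sason and Shamai [5] bound the joint probability of error and acceptance for likelihood-ratio rules. If the rule thresholds the posterior probability, conditioning on acceptance can only help (see, e.g., [6]), but the AMLC is not such a rule. The mechanism in our examples resembles that of Gunn et al. [7], where unanimous evidence points to a hidden failure. Here the role of the failure is played by an excess of erasures on a memoryless channel.

Section II fixes notation. The bounds and examples are derived in Section III, which ends with the theorems. Section IV gives numerical values and discusses limitations, and Section V concludes.

## II. Preliminaries

Let $\mathcal C$ be a binary linear code of length $N$, dimension $k$ and distance spectrum $\{A_h\}$. It is used on a memoryless binary-input output-symmetric (MBIOS) channel $Q$ with a finite output alphabet, positive transition probabilities and capacity $I>0$. The binary erasure channel (BEC) appears only as an auxiliary channel. Rates and the binary entropy $h_2$ are in bits, while $\log$ and the binary divergence $D$ are in nats.

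Let $\gamma_i=\log\big(Q(y_i|0)/Q(y_i|1)\big)$ be the log-likelihood ratio (LLR). When $0$ is sent,
$$\Pr(\gamma_i=-t)=e^{-t}\Pr(\gamma_i=t).\tag{1}$$
Under the same input, define
$$p=\Pr(\gamma_i<0),\qquad \epsilon=\Pr(\gamma_i=0),\qquad Z=\mathbb E\,e^{-\gamma_i/2}.$$
Then $0<2p<1-\epsilon$ and $I<1-\epsilon$. The cutoff rate is $R_0=1-\log_2(1+Z)$.

Fix any set of parity checks defining $\mathcal C$, with redundant checks allowed. The polytope $\mathcal P$ of [1] consists of those $\mathbf x\in[0,1]^N$ whose restriction to each check is at $\ell_1$-distance at least $1$ from every binary vector of odd weight. It contains $\mathcal C$. It is also invariant under the reflection $x_i\mapsto1-x_i$ applied on the support of a codeword. Let $\boldsymbol\lambda$ minimize $\mathrm P(\mathbf x)=\sum_i\gamma_ix_i$ over $\mathcal P$. As in [2], for $\delta\ge0$ the set of *certified* codewords is
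$$\mathrm{AMLC}(\delta)=\{\mathbf c\in\mathcal C:\ \mathrm P(\mathbf c)-\mathrm P(\boldsymbol\lambda)\le\delta\}.$$

A decoder maps a real LLR vector to a word $\hat{\mathbf c}$ or declares failure. The BP decoder runs a prescribed number of flooding iterations. The ML decoder breaks ties uniformly. The LP decoder outputs $\boldsymbol\lambda$ if it is the unique minimizer and a codeword, and fails otherwise. A decoder is *complete* if it outputs a certified codeword whenever one exists, as the ML decoder does.

We take $\mathbf 0$ to be the transmitted word. This loses no generality, since all our hypotheses are preserved when the LLR signs are reversed on the support of a codeword. Let $\mathcal A$ be the event $\hat{\mathbf c}\in\mathrm{AMLC}(\delta)$, and put
$$\eta=\Pr(\mathcal A),\qquad P_e(\delta)=\Pr(\hat{\mathbf c}\ne\mathbf 0\mid\mathcal A).$$
The analysis of [2] rests on the inequality
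$$P_e(\delta)\le q/\eta,\qquad q=\Pr\big(\exists\,\mathbf c\in\mathcal C\setminus\{\mathbf 0\}:\ \mathrm P(\mathbf c)\le\delta\big).\tag{2}$$

We write $E=\{i:\gamma_i=0\}$ for the set of erasures. For a binary word $\mathbf c$, let $\Delta(\mathbf c)$ count the positions where it contradicts the channel, that is, where $(-1)^{c_i}\gamma_i<0$. Thus $\Delta(\mathbf 0)$ is binomial with parameters $(N,p)$. Finally, $\mathcal C(T)$ is the subcode supported in a set $T$, and $T_\alpha$ is a random set containing each position independently with probability $\alpha$.

## III. The error probability of certified frames

### A. A bound with no denominator

Let $G_{\mathbf c}$ be the set of LLR vectors for which $\mathbf c$ is certified. In particular,
$$G_{\mathbf 0}=\{\boldsymbol\gamma:\ \mathrm P(\mathbf x)\ge-\delta\text{ for all }\mathbf x\in\mathcal P\}.$$
Points of $\mathcal P$ are nonnegative, so $G_{\mathbf 0}$ is an increasing set. The analogous monotonicity of ML regions is familiar from work on sharp thresholds [8].

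By the reflection symmetry of $\mathcal P$, reversing the signs on the support of $\mathbf c$ maps $G_{\mathbf c}$ onto $G_{\mathbf 0}$. Therefore
$$\Pr(G_{\mathbf c})=\mathbb E\big[e^{-\mathrm P(\mathbf c)}1_{G_{\mathbf 0}}\big]
\le e^{\delta/2}\,\mathbb E\big[e^{-\mathrm P(\mathbf c)/2}1_{G_{\mathbf 0}}\big]
\le e^{\delta/2}Z^{|\mathbf c|}\Pr(G_{\mathbf 0}).\tag{3}$$
The equality follows from (1). The first inequality holds because $\mathrm P(\mathbf c)\ge-\delta$ on $G_{\mathbf 0}$. The second is Harris's inequality [9]: an increasing and a decreasing function of independent real variables have nonpositive covariance.

Put $U=\sum_{h\ge1}A_hZ^h$. Summing (3) over nonzero codewords gives, for every decoder,
$$\Pr(\hat{\mathbf c}\ne\mathbf 0,\ \mathcal A)\le e^{\delta/2}\,U\,\Pr(G_{\mathbf 0}).\tag{4}$$
A complete decoder has $\eta\ge\Pr(G_{\mathbf 0})$, and hence $P_e(\delta)\le e^{\delta/2}U$.

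For the LP decoder, replace $G_{\mathbf c}$ by the set on which $\mathbf c$ is the unique minimizer. For $\mathbf c=\mathbf 0$ this set is again increasing, and all costs are nonnegative on it. The same steps give $P_e(\delta)\le U$.

The sum $U$ is controlled by erasure performance, through an inequality of Samorodnitsky (see [10]).

**Lemma 1.** *For $0\le z\le1$ and $\alpha=\log_2(1+z)$,*
$$\log_2\sum_{\mathbf c\in\mathcal C}z^{|\mathbf c|}\le\mathbb E\dim\mathcal C(T_\alpha).$$

*Proof:* A short proof is included in Appendix A. ∎

Consequently $U\le2^{Nf}-1$, where $f$ is the probability that the erasures of $\mathrm{BEC}(1-R_0)$ cover a nonzero codeword.

### B. An upper bound on the probability of correct acceptance

Say that a decoder *fills* a set $T$ if, for every codeword $\mathbf c$, it outputs $\mathbf c$ whenever $(-1)^{c_i}\gamma_i\ge0$ for all $i$, with strict inequality outside $T$. Subsets of filled sets are filled, and a filled set has $\mathcal C(T)=\{\mathbf 0\}$. Taking $\mathbf c=\mathbf 0$ by symmetry, we have the following cases.

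- The ML decoder fills every $T$ with $\mathcal C(T)=\{\mathbf 0\}$.
- BP fills every $T$ that iterative erasure decoding clears in the same number of iterations. By induction, all messages are nonnegative, and a message is positive when its counterpart in the erasure decoder is known.
- The LP decoder fills these sets too. A minimizer vanishes outside $T$. No check meets its support in exactly one position, so the support is a stopping set inside $T$ and must be empty.

For $0<g<\min(R,1-R)$, call a sequence of codes and decoders with $N\to\infty$ *$(R,g)$-efficient* if the rates are at least $R-g$ and $T_{1-R-g}$ is filled with probability tending to one. The rates are then at most $R+g+o(1)$. Such a sequence is within $2g$ of capacity on the BEC, and it remains efficient if $g$ is increased.

For efficient sequences, a certified word must agree with almost all hard decisions.

**Lemma 2.** *For every $R\in(0,1)$ and $\tau>0$ there are $g_0,\theta>0$ with the following property. In every $(R,g)$-efficient sequence with $g\le g_0$, for all large $N$, all channel outputs and all $\delta\le\theta N$, every certified codeword satisfies $\Delta(\mathbf c)\le\tau N$.*

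*Proof:* The proof is given in Appendix B. ∎

Since $\Delta(\mathbf 0)\le\Delta(\hat{\mathbf c})+|\hat{\mathbf c}|$, Lemma 2 and the Chernoff bound give, for $2\tau<p$,
$$\Pr\big(|\hat{\mathbf c}|\le\tau N,\ \mathcal A\big)\le\Pr\big(\Delta(\mathbf 0)\le2\tau N\big)\le e^{-ND(2\tau\|p)}.\tag{5}$$
As $\tau\to0$, the exponent tends to $-\log(1-p)$.

### C. A lower bound on the probability of acceptance

A frame can also be accepted because its errors happen to be consistent with another codeword. Consider an $(R,g)$-efficient sequence, fix $0\le x<1-R-g$, and let $j=\lfloor xN\rfloor$. If $\epsilon=0$, take $x=0$.

The fraction of sets of a given size that are filled is nonincreasing in the size. Hence a fraction $1-o(1)$ of the $j$-sets are filled. It follows that $E$ is a filled $j$-set with probability $e^{-ND(x\|\epsilon)-o(N)}$.

Condition on such an $E$. Puncturing $\mathcal C$ on $E$ is injective, so it gives a subspace $V$ of codimension $N-j-k$. The hard decisions outside $E$ are independent bits with mean $p'=p/(1-\epsilon)<1/2$. They form a word of $V$ with probability
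$$\frac1{|V^\perp|}\sum_{\mathbf u\in V^\perp}(1-2p')^{|\mathbf u|}\ \ge\ 2^{-(N-j-k)}.$$
When they do, the decoder outputs the corresponding codeword. That codeword minimizes $\mathrm P$ over the whole cube, so it is certified for every $\delta\ge0$. We obtain
$$\eta\ge\exp\Big(-N\big[D(x\|\epsilon)+(1-R+g-x)\log2+o(1)\big]\Big).\tag{6}$$

Optimizing over $x$ leads to the random coding exponent of $\mathrm{BEC}(\epsilon)$,
$$F(R)=\min_{0\le x\le1}\big[D(x\|\epsilon)+(1-R-x)^+\log2\big].$$
It equals $(1-R)\log2-\log(1+\epsilon)$ for $R\le\frac{1-\epsilon}{1+\epsilon}$, and $D(1-R\|\epsilon)$ from there to $R=1-\epsilon$. On $[0,1-\epsilon]$ it is continuous and strictly decreasing, with $F(1-\epsilon)=0$. Also $F(0)>-\log(1-p)$, because $2p<1-\epsilon$. We may therefore define $R^*\in(0,1-\epsilon)$ by
$$F(R^*)=-\log(1-p).\tag{7}$$
Put
$$R_1=\log_2\frac{2(1-p)}{1+\epsilon}.$$
Then $R^*=R_1$ whenever $R_1\le\frac{1-\epsilon}{1+\epsilon}$. This includes all channels with $\epsilon=0$.

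Now let $R^*<R<1-\epsilon$. The minimum defining $F(R)$ is attained in $[0,1-R]$. Decreasing the minimizer slightly if necessary, we find $x<1-R$ with
$$\varphi:=D(x\|\epsilon)+(1-R-x)\log2<-\log(1-p).$$
Choose $\tau\in(0,p/2)$ and $\kappa>0$ with $D(2\tau\|p)\ge\varphi+2\kappa$. Take $g_0$ and $\theta$ from Lemma 2, and let $g<\min(g_0,\kappa,R,1-R-x)$. Dividing (5) by (6) yields, for large $N$ and all $\delta\le\theta N$,
$$\Pr\big(|\hat{\mathbf c}|\le\tau N\mid\mathcal A\big)\le e^{-\kappa N}.\tag{8}$$

### D. Application to LDPC codes below capacity

We next show that (8) can hold while BP decodes almost every frame correctly.

**Lemma 3.** *Let $0<R<I$ and $0<g<\min(R,1-R)$. There are $a>0$ and a sequence of LDPC codes with bounded degrees and rates at least $R-g$ such that BP, with $\Theta(\log N)$ iterations, fails to recover the frame with probability at most $e^{-N^a}$, both on $Q$ and on $\mathrm{BEC}(1-R-g)$.*

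*Proof:* The codes are constructed in Appendix C. ∎

These codes are $(R,g)$-efficient under the BP, LP and ML decoders. It remains to find channels with $R^*<I$.

For $0<s<1/2$, let $Q_s$ be the following channel. With probability $1-2s$ it erases the input. With probability $s$ it is a binary symmetric channel (BSC) with crossover probability $s^2$. With probability $s$ it is a BSC with crossover probability $\frac12-s^2$. The receiver is told which case occurred. Then $\epsilon=1-2s$ and $p=s/2$, so
$$R_1=\log_2\frac{1-s/2}{1-s}\le\frac s{1-s}=\frac{1-\epsilon}{1+\epsilon},$$
and $R^*=R_1$. As $s\to0$, we have $Z=1-s+O(s^2)$ and $I=s(1+o(1))$. Both $R^*$ and $R_0$ are therefore asymptotic to $s/(2\log2)$, which gives
$$R^*/R_0\to1,\qquad I/R_0\to2\log2>1.\tag{9}$$
Given $\nu>0$, we can thus choose $s$ and $R$ with $R^*<R<\min(I,(1+\nu)R_0)$. We then apply Lemma 3 and (8) with a small $g$.

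### E. Rates below $R^*$

Call a code *$(R,g)$-binomial* if its rate is at least $R-g$ and
$$A_h\le\binom Nh2^{-(1-R-g)N}\qquad\text{for all }h\ge1.$$
For any $R$ and $g$, typical long regular LDPC codes with suitable large degrees and odd check degree have this property [11], [12].

In such a code, a uniform $j$-set contains on average at most $2^{j-(1-R-g)N}$ supports of nonzero codewords. For small $g$, a sequence of these codes is therefore $(R,2g)$-efficient under ML decoding, and (8) applies to it above $R^*$. The next lemma treats the other side.

**Lemma 4.** *In each of the following cases there are $g,\theta,\kappa>0$ such that the stated bound holds for large $N$ and all $\delta\le\theta N$.*

*(a) Let $0<R<R^*$. Every sequence of $(R,g)$-binomial codes has $P_e(\delta)\le e^{-\kappa N}$ under a complete decoder, and also under BP if $\epsilon=0$.*

*(b) Let $0<R<R_1$ and $\xi>0$. Every $(R,g)$-efficient sequence has $\Pr(|\hat{\mathbf c}|\ge\xi N\mid\mathcal A)\le e^{-\kappa N}$.*

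*Proof:* Both parts are proved in Appendix D. ∎

### F. Statement of main results

We collect what has been proved. Channels are as in Section II, and the asymptotic bounds hold for all large $N$.

**Theorem 1.** *For every binary linear code and every $\delta\ge0$, a complete decoder satisfies*
$$P_e(\delta)\le e^{\delta/2}\sum_{h\ge1}A_hZ^h\le e^{\delta/2}\big(2^{Nf}-1\big),$$
*where $f$ is the probability that the erasures of $\mathrm{BEC}(1-R_0)$ cover a nonzero codeword. The LP decoder satisfies the same bounds without the factor $e^{\delta/2}$.*

For fixed $\delta$, these bounds tend to zero on the codes of Lemma 3 whenever $R+g\le R_0$.

**Theorem 2.** *Let $R^*<R<1-\epsilon$, with $R^*$ given by (7). There are $g,\theta,\tau,\kappa>0$, depending only on $Q$ and $R$, such that the following holds for every $(R,g)$-efficient sequence, every choice of parity checks and all $0\le\delta\le\theta N$. Given that the decoder output is certified, it is wrong in more than $\tau N$ positions with probability at least $1-e^{-\kappa N}$.*

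**Theorem 3.** *For every $\nu>0$ there are a channel, constants $a,\theta,\kappa>0$, and a sequence of LDPC codes with bounded degrees and rates at most $(1+\nu)R_0$, for which BP satisfies*
$$\Pr(\hat{\mathbf c}\ne\mathbf 0)\le e^{-N^a}\qquad\text{and}\qquad P_e(\delta)\ge1-e^{-\kappa N}\quad(0\le\delta\le\theta N).$$
*The second inequality also holds for the LP and ML decoders. On any channel with $R^*<I$, codes satisfying these inequalities exist at rates arbitrarily close to any $R\in(R^*,I)$.*

**Theorem 4.** *Fix $\delta\ge0$ and $R\in(0,1-\epsilon)$ with $R\ne R^*$, and let $g$ be small enough in terms of $Q$ and $R$. Under ML decoding of $(R,g)$-binomial codes, $P_e(\delta)$ tends exponentially fast to $0$ if $R<R^*$, and to $1$ if $R>R^*$.*

When $R^*=R_1$, as on $Q_s$ and on the BSC, Lemma 4(b) shows that the rate in Theorem 2 cannot be lowered for any decoder it covers, including BP.

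## IV. Numerical Results and Discussion

Table I evaluates (7) on four channels.

*Table I. Rates in bits per input symbol.*

| Channel | $R_0$ | $R^*$ | $I$ |
|---|---|---|---|
| BSC(0.1) | 0.3219 | 0.8480 | 0.5310 |
| Errors and erasures, $p=0.001$, $\epsilon=0.5$ | 0.3727 | 0.4776 | 0.4896 |
| One bit sent twice over BSC(0.01) | 0.9440 | 0.9782 | 0.9787 |
| $Q_{0.01}$ | 0.00709 | 0.00727 | 0.00999 |

In the first row, $R^*$ is far above capacity. By Lemma 4(a), certified BP outputs of near-binomial codes stay reliable up to $R^*$, although (2) is uninformative above $I$. In the last row, the reversal starts less than 3% above the cutoff rate, at about 73% of capacity.

The third row gives an example on the BSC itself. Here $\epsilon=0.0198$ and $p=10^{-4}$. For $R=0.9785$,
$$F(R)\le D(0.0215\|0.0198)\le\frac{0.0017^2}{2\epsilon(1-\epsilon)}<7.5\cdot10^{-5}<-\log(1-p),$$
while $I\ge1-\epsilon-p\log_2\big(e(1-\epsilon)/p\big)>0.9787$. Thus $R^*<R<I$. Take the codes of Theorem 3 and attach a copy of each bit by a check of degree two. The resulting LDPC codes have rate about $0.489$ and show the reversal on BSC(0.01). This holds for the LP and ML decoders, and for BP if the two copies of each bit are combined before decoding.

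We add the following remarks.

- The examples do not contradict [2]. In Theorem 3 we have $\eta\to0$, so the simulation in [2] would withhold its guarantee. The examples show that this simulation cannot be omitted. Since the wrong words lie at linear distance, expurgating codewords of low weight does not help.

- For near-binomial codes with $R+g<I$ and fixed $\delta$, the DS2 bound is exponentially small, because it includes the Shulman–Feder bound [13], [14]. If also $R>R^*$, Theorem 4 shows that no constant multiple of it bounds $P_e(\delta)$ for the ML decoder. We make no claim about the DS2 bound for the codes of Lemma 3.

- BP need not be complete. For BP, (4) gives the bound of Theorem 1 divided by $\Pr(\mathcal A\mid G_{\mathbf 0})$, and we have not removed this factor in general. A receiver that solves the LP can avoid it by accepting only the output of the LP decoder.

- Theorem 1 extends to every relaxation inside the cube that has the reflection symmetry. Theorem 2 allows all redundant checks, but its proof does not cover check merging or lifted relaxations.

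The denominator also matters when acceptance is frequent. If the channel may depend on $N$, then (2) is asymptotically an equality for any prescribed values of its numerator and denominator.

**Proposition 1.** *Fix $\delta\ge0$ and $0<q_0<\eta_0<1$. There are channels $Q^{(N)}$ and ensembles of linear codes such that, under ML decoding and with probabilities taken over the ensemble as well, $q\to q_0$, $\eta\to\eta_0$ and $P_e(\delta)\to q_0/\eta_0$.*

*Proof:* The example is given in Appendix E. ∎

## V. Conclusion

For the LP decoder and for complete decoders, certified frames obey the union-Bhattacharyya bound, with no simulation and no confidence level. This guarantee reaches the cutoff rate, and it cannot be extended to a larger multiple of that rate on all channels. On channels with $R^*<I$, there are LDPC codes that BP decodes reliably and for which an LP proof of ML optimality is overwhelming evidence of a decoding error.

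## Appendix A: Proof of Lemma 1

For $\mathbf z\in[0,1]^N$, let $W(\mathbf z)=\sum_{\mathbf c\in\mathcal C}\prod_{j:c_j=1}z_j$. As a function of one coordinate, write $W=u+vz_i$ with $u\ge1$ and $v\ge0$. Let $T$ contain $i$, and each $j\ne i$ independently with probability $z_j$. Then
$$u-v=\mathbb E\sum_{\mathbf c\in\mathcal C(T)}(-1)^{c_i}\ge0,$$
because a character sum over a subspace is nonnegative.

For $t\in[0,1]$ we have $1+tz\le(1+t)^\alpha$, since the right side is concave and equality holds at both ends. Taking $t=v/u$ gives
$$\log(u+vz)\le(1-\alpha)\log u+\alpha\log(u+v).$$
So replacing a coordinate equal to $z$ by an independent Bernoulli$(\alpha)$ variable does not decrease $\mathbb E\log W$. After $N$ replacements, $W$ has become $|\mathcal C(T_\alpha)|$. ∎

## Appendix B: Proof of Lemma 2

The proof combines two known ideas. Codes near capacity have few independent short checks [11], [15], and long checks admit a feasible point close to the hard decisions [16].

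Fix an integer $d\ge2$. Choose a maximal linearly independent family of dual codewords of weight at most $d$. Let $m$ be its size and $S$ the union of its supports. Every dual codeword of weight at most $d$ is supported in $S$.

Let $T=T_{1-R-g}$. The dual codewords that vanish on $T$ form a space of dimension $N-k-|T|+\dim\mathcal C(T)$. By efficiency, its expected dimension is at most $(2g+o(1))N$. Each member of our family lies in this space with probability at least $R^d$. Hence $mR^d\le3gN$ for large $N$, and
$$|S|\le3gdR^{-d}N.$$

Let $J\subseteq S$ be the set of positions where all codewords vanish. Define
$$x_i=\begin{cases}0,&i\in J,\\ 1/2,&i\in S\setminus J,\\ 1-1/d,&i\notin S,\ \gamma_i<0,\\ 1/d,&i\notin S,\ \gamma_i\ge0.\end{cases}$$
We verify that $\mathbf x\in\mathcal P$. Take a check and remove $J$ from its support. The remaining set $B$ is the support of a dual codeword, and $|B|\ne1$.

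- If $B$ is empty, then $\mathbf x$ vanishes on the check.
- If $2\le|B|\le d$, then $B\subseteq S\setminus J$. Two coordinates equal to $1/2$ give distance at least $1$ from every binary vector.
- If $|B|>d$, each coordinate in $B$ contributes at least $1/d$ to that distance.

Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smallest and largest nonzero LLR magnitudes of $Q$, and let $\mathrm P_0=\sum_i\min(\gamma_i,0)$. A certified codeword satisfies
$$\mathrm P_0+\gamma_{\min}\Delta(\mathbf c)\le\mathrm P(\mathbf c)\le\mathrm P(\mathbf x)+\delta\le\mathrm P_0+\gamma_{\max}\big(N/d+|S|\big)+\delta.$$
Therefore
$$\frac{\Delta(\mathbf c)}N\le\frac{\gamma_{\max}(1/d+3gdR^{-d})+\theta}{\gamma_{\min}}.$$
This is at most $\tau$ if we first take $d$ large, and then $g_0$ and $\theta$ small. ∎

## Appendix C: Proof of Lemma 3

We use the following result of Kudekar, Richardson and Urbanke [17, Corollary 42]. For every $R\in(0,1)$ and $\sigma>0$, there is a spatially coupled ensemble of design rate at least $R-\sigma$ whose density evolution converges to zero error on every MBIOS channel of capacity at least $R$. Its variable nodes have degree $d_l\ge3$, and its checks have degree at most $d_r$. We take $\sigma=g/4$. The passage from bit errors to frame errors follows the large-girth method of [18].

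For an edge $e$ of a Tanner graph, consider the variable-to-check message after $t$ iterations on its computation tree, with independent channel observations. Let $B_t(e)$ be the larger of its Bhattacharyya parameters on $Q$ and on $\mathrm{BEC}(1-R-g)$. We need three standard facts [19, Ch. 4]:

- These parameters multiply at a variable node and are subadditive at a check node.
- They do not increase when some variables are revealed.
- Each one bounds the probability that the corresponding message is nonpositive.

*The base graph.* Both channels have capacity above $R$. By the convergence of density evolution and the usual concentration of local neighborhoods, there are $t_0$ and a graph from the ensemble, with $n$ variables and $M$ nonempty checks, such that $1-M/n\ge R-g/2$ and the average of $B_{t_0}(e)$ is at most $g/(4d_ld_r^2)$.

Delete each variable incident to an edge with $B_{t_0}(e)>1/(2d_r^2)$. By Markov's inequality, at most $gn/2$ variables are deleted. The remaining graph $\Gamma$ thus has design rate at least $R-g$. Deleting a variable has the same effect on messages as revealing it. Hence $b_t=\max_{e\in\Gamma}B_t(e)$, now computed in $\Gamma$, satisfies $d_r^2b_{t_0}\le1/2$.

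Since $d_l\ge3$, we have $b_{t+1}\le(d_rb_t)^2$. The same bound holds for the Bhattacharyya parameter of each decision at iteration $t+1$. By induction, a decision on the computation tree at iteration $t>t_0$ is wrong or tied with probability at most $2^{-2^{t-t_0}}$.

*Lifts of large girth.* We use the method of Margulis [20]. Assign to the edges $e$ of $\Gamma$ distinct free generators $X_e$ of a free subgroup of $SL_2(\mathbb Z)$. For a prime $r$, take a copy of each vertex for each $Y\in SL_2(\mathbb F_r)$. If $e$ joins variable $v$ to check $w$, join $(v,Y)$ to $(w,YX_e)$. This lift has the degrees, design rate and computation trees of $\Gamma$, and its length is $N=\Theta(r^3)$.

A cycle of length $\ell$ gives a nonempty reduced word of length $\ell$ in the $X_e^{\pm1}$ that is the identity modulo $r$. This word is not the identity over $\mathbb Z$, and its entries have magnitude at most $\Lambda^\ell$ for a constant $\Lambda$. Thus $\Lambda^\ell+1\ge r$, and the girth is $\Omega(\log N)$.

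Let $t$ be a sufficiently small constant times $\log N$. Then BP on the lift agrees with BP on the computation trees. On either channel it fails with probability at most $N2^{-2^{t-t_0}}$, which is at most $e^{-N^a}$ for some $a>0$ and all large $N$. ∎

## Appendix D: Proof of Lemma 4

(a) Choose $\tau\in(0,1/2)$ and then $g$ so small that $R'=R+g+h_2(\tau)<R^*$ and Lemma 2 applies to $(R,2g)$-efficient sequences. Every certified word then has $\Delta(\mathbf c)\le\tau N$.

Condition on $|E|=j$. At most $2^{j+Nh_2(\tau)}$ binary words satisfy $\Delta(\mathbf c)\le\tau N$, and the probability that a given word does so depends only on its weight. Comparing with the binomial spectrum as in [13], the expected number of nonzero codewords among them is at most $2^{j-(1-R')N}$. Hence
$$\Pr(\hat{\mathbf c}\ne\mathbf 0,\ \mathcal A)\le\sum_{j=0}^Ne^{-ND(j/N\|\epsilon)}\min\big(1,2^{j-(1-R')N}\big)\le(N+1)e^{-NF(R')}.$$

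If $\Delta(\mathbf 0)=0$, then $\mathbf 0$ is certified, and a complete decoder outputs a certified word. So does BP when $\epsilon=0$, since all LLRs are then positive. Thus $\eta\ge(1-p)^N$. The claim follows because $F(R')>-\log(1-p)$.

(b) Put $z_\tau=(\epsilon+p+\tau)/(1-p+\tau)$, so that $1+z_0=2^{1-R_1}$. Fix $z$ with $z_0<z<2^{1-R}-1$, and require $g\le1-R-\log_2(1+z)$. Lemma 1 and efficiency give $\sum_hA_hz^h=e^{o(N)}$.

For a word of weight $h$ and $0<\tau<1$, Markov's inequality gives
$$\Pr\big(\Delta(\mathbf c)\le\tau N\big)\le\tau^{-\tau N}\,\mathbb E\,\tau^{\Delta(\mathbf c)}\le\tau^{-\tau N}(1-p+\tau)^Nz_\tau^h.$$
Take $\tau$ small enough that $z_\tau<z$, and take $g$ and $\theta$ small enough for Lemma 2. Summing over $h\ge\xi N$, we get
$$\Pr\big(|\hat{\mathbf c}|\ge\xi N,\ \mathcal A\big)\le\Big[\tau^{-\tau}(1-p+\tau)(z_\tau/z)^\xi\Big]^Ne^{o(N)}.$$
As $\tau\to0$, the bracket tends to $(1-p)(z_0/z)^\xi<1-p$. We fix $\tau$ so that the bracket is below $1-p$.

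Given $\Delta(\mathbf 0)=0$, the erasures are independent with probability
$$\epsilon/(1-p)\le z\le\log_2(1+z)\le1-R-g.$$
They are therefore filled with probability $1-o(1)$, in which case $\mathbf 0$ is output and certified. Hence $\eta\ge(1-o(1))(1-p)^N$, and the claim follows. ∎

## Appendix E: Proof of Proposition 1

Choose $b>0$ with $\eta_0=q_0+(1-q_0)e^{-b}$. Let $Q^{(N)}$ erase a bit with probability $1/2$ and flip it with probability $b/N$. Its nonzero LLR magnitude exceeds $\delta$ for large $N$. Let the parity-check matrix $H$ be uniform of size $M\times N$, where $M=N/2+O(\sqrt N)$ is chosen so that $\Pr(|E|>M)\to q_0$.

With probability $1-o(1)$, we have $\big||E|-M\big|>N^{1/3}$ and $\Delta(\mathbf 0)\le\log N$, and every row of $H$ has at least two ones in $E$. The point equal to $1/2$ on $E$ and to the hard decisions elsewhere is then feasible. So the certified codewords are exactly those with $\Delta(\mathbf c)=0$.

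Suppose that $|E|>M+N^{1/3}$. With probability $1-o(1)$, the columns in $E$ have rank $M$, and then $2^{|E|-M}$ codewords are certified. The ML output is uniform among them. Thus, with probability $1-o(1)$, it is certified and wrong, and the event defining $q$ occurs.

Suppose that $|E|<M-N^{1/3}$. The expected number of nonzero codewords with $\Delta(\mathbf c)\le\log N$ is at most $2^{|E|-M}(N+1)^{\log N}=o(1)$. Thus, with probability $1-o(1)$, the event defining $q$ fails and $\hat{\mathbf c}=\mathbf 0$. This output is certified exactly when $\Delta(\mathbf 0)=0$. Given $E$, that event has probability $(1-2b/N)^{N-|E|}$, which tends to $e^{-b}$ in probability.

Combining the two cases gives $q\to q_0$, $\eta\to\eta_0$ and $\Pr(\hat{\mathbf c}\ne\mathbf 0,\ \mathcal A)\to q_0$. ∎

## References

[1] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

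[2] I. Goldenberg and D. Burshtein, "The approximate maximum-likelihood certificate," arXiv:1105.3006, 2011.

[3] J. Hwang, B.-S. Won and U. Hwang, "Certified adaptive list decoding for error-correcting codes," arXiv:2610.27805, 2026.

[4] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[5] E. Hof, I. Sason and S. Shamai, "Performance bounds for erasure, list and decision feedback schemes with linear block codes," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] L. H. English, D. J. Williamson and S. D. Bartlett, "Thresholds for post-selected quantum error correction from statistical mechanics," arXiv:2410.07598, 2024.

[7] L. J. Gunn et al., "Too good to be true: when overwhelming evidence fails to convince," *Proc. R. Soc. A*, vol. 472, 2016.

[8] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

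[9] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[10] J. Hązła, A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proc. STOC*, 2021.

[11] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[12] G. Miller and D. Burshtein, "Bounds on the maximum-likelihood decoding error probability of low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[14] S. Shamai and I. Sason, "Variations on the Gallager bounds, connections, and applications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[15] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

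[16] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," arXiv:cs/0602087, 2006.

[17] S. Kudekar, T. Richardson and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1201.2999.

[18] M. Lentmaier, D. V. Truhachev, K. Sh. Zigangirov and D. J. Costello, "An analysis of the block error probability performance of iterative decoding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[20] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, vol. 2, 1982.
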